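# A Short Proof of the Prior-Sensitivity Bound for Fixed-Partition Support Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a Poisson process of intensity $n$ is observed above a step function with known bins of widths $\Delta_1,\dots,\Delta_K$. Give the heights independent priors with a fixed positive density whose logarithm is locally Lipschitz. Ferudun showed that if $S_n=\sum_j(n\Delta_j)^{-2}\to0$, then the posterior approaches a product-exponential law in expected total variation, uniformly over bounded true heights. We give a short proof that needs no auxiliary prior, no typical-data event and no lower bound on a normalizing constant. Completing a square removes the normalizers, and averaging over the data leaves one Laplace integral per bin. This bounds the mean squared distance by a constant times $S_n$, for every $n$ and every partition. The argument also covers positive, locally $\beta$-Hölder densities, $0<\beta\le1$, with $\sum_j(n\Delta_j)^{-2\beta}$ in place of $S_n$.

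## 1 Model, earlier work and main result

Divide $[0,1]$ into known intervals $I_1,\dots,I_K$ of lengths $\Delta_j>0$. For $n>0$ put $r_j=n\Delta_j$. Given heights $a\in\mathbb R^K$, the data form a Poisson process on $[0,1]\times\mathbb R$ whose intensity at $(x,y)\in I_j\times\mathbb R$ is $n\mathbf 1\{y\ge a_j\}$. Denote by $m_j$ the height of the lowest point over $I_j$. When the true heights are $a^0$,

$$
m_j-a_j^0\sim\operatorname{Exp}(r_j),\quad\text{independently in } j. \tag{1}
$$

As a function of $a$, the likelihood is proportional to the density of the probability law

$$
Q_m(da)=\prod_j r_je^{-r_j(m_j-a_j)}\mathbf 1\{a_j\le m_j\}\,da_j .
$$

If the heights have independent priors with density $g$, the posterior is therefore

$$
\Pi_m(da)\ \propto\ \prod_j g(a_j)\;Q_m(da). \tag{2}
$$

We compare the two laws in the distance $d_{\rm TV}(P,Q)=\sup_B|P(B)-Q(B)|$.

The comparison goes back to Reiß and Schmidt-Hieber [2, Theorem 4.1 of the preprint; Theorem C.1 of the supplement]. For positive $\beta$-Hölder $g$, they proved that the expected distance vanishes when $n\min_j\Delta_j/(K^{1/\beta}\log K)\to\infty$. With equal bins and $\beta=1$, this allows $K=o((n/\log n)^{1/2})$. Ferudun [1, Theorem 1] extended the range to $K=o(n^{2/3})$, and showed by a Laplace example that the exponent cannot be raised [1, Theorem 5]. We prove Ferudun's main theorem under its original hypotheses, in the following finite-sample form.

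**Theorem 1.** *Fix $0\le R<\infty$ and an everywhere positive probability density $g$ on $\mathbb R$ such that $\log g$ is locally Lipschitz. There is a constant $C=C(g,R)$ such that, for every $n>0$ and every partition,*

$$
\sup_{\|a^0\|_\infty\le R}\mathbb E_{a^0}\big[d_{\rm TV}(\Pi_m,Q_m)^2\big]\le C S_n,
\qquad S_n=\sum_{j=1}^K(n\Delta_j)^{-2}. \tag{3}
$$

*Hence, along any sequence of partitions with $S_n\to0$,*

$$
\sup_{\|a^0\|_\infty\le R}\mathbb E_{a^0}\,d_{\rm TV}(\Pi_m,Q_m)\le\sqrt{CS_n}\longrightarrow0. \tag{4}
$$

*For equal bins, $S_n=K^3/n^2$.*

The only earlier proof known to us is the one in [1]. It first treats globally log-Lipschitz priors by a $\chi^2$ estimate. For general $g$, it constructs an auxiliary prior with exponential tails and restricts the minima to an event of high probability. It then bounds the normalizers and tail masses of both posteriors, telescopes the products, and controls two remainder sums.

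We keep the idea from [1] of adding squared errors over the bins. The tools for this are classical: affinities multiply under products [3], and they control total variation by Le Cam's inequalities [4, Section 2.4]. Comparing square roots of unnormalized densities is also a familiar device in posterior approximation; see [5, Theorem 7] and [6]. We prove the few facts of this kind that we use.

Two observations replace the other steps. First, the error in a bin is at most the mean squared deviation from $1$ of the square root of *any* positive multiple of the prior, so the normalizer need not be estimated. Second, if the multiple is $g/g(a_j^0)$, this deviation does not involve $m$. The averages over the data and over $Q_m$ then merge into one explicit integral.

## 2 A square-root estimate

Let $k_r(t)=\frac r2e^{-r|t|}$ be the Laplace density, which is the density of the difference of two independent $\operatorname{Exp}(r)$ variables. The next bound assumes no smoothness.

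**Lemma 2.** *For every everywhere positive probability density $g$ and every $a^0\in\mathbb R^K$,*

$$
\mathbb E_{a^0}\big[d_{\rm TV}(\Pi_m,Q_m)^2\big]\le\sum_j\int_{\mathbb R}\Bigg(\sqrt{\frac{g(a_j^0+t)}{g(a_j^0)}}-1\Bigg)^2k_{r_j}(t)\,dt .
$$

*Proof.* Fix $m$, draw $a$ from $Q_m$, and write $\mathbb E_m$ for the expectation over this draw. Set

$$
W_j=\sqrt{g(a_j)/g(a_j^0)},\qquad \sigma_j=(\mathbb E_mW_j^2)^{1/2},\qquad \rho_j=\mathbb E_mW_j/\sigma_j\in(0,1].
$$

Here $0<\sigma_j<\infty$, because $g$ is positive and integrable and $a_j$ has a bounded density.

Put $V=\prod_j(W_j/\sigma_j)$. By independence and (2), $d\Pi_m/dQ_m=V^2$ and $\mathbb E_mV=\prod_j\rho_j$. Cauchy–Schwarz gives

$$
d_{\rm TV}(\Pi_m,Q_m)^2=\tfrac14\big(\mathbb E_m|V^2-1|\big)^2
\le\tfrac14\,\mathbb E_m(V-1)^2\,\mathbb E_m(V+1)^2
=1-\prod_j\rho_j^2\le\sum_j(1-\rho_j^2).
$$

Completing a square eliminates the normalizer $\sigma_j$:

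$$
1-\rho_j^2\le1-\rho_j^2+(\sigma_j-\rho_j)^2=\mathbb E_m(W_j-1)^2 .
$$

Now average over $m$, and write

$$
a_j-a_j^0=(m_j-a_j^0)-(m_j-a_j).
$$

The first term is $\operatorname{Exp}(r_j)$ by (1). The second is $\operatorname{Exp}(r_j)$ given any value of $m$, so it is independent of the first. Thus $a_j-a_j^0$ has density $k_{r_j}$, and $\mathbb E_{a^0}\mathbb E_m(W_j-1)^2$ is the $j$th integral in the statement. $\square$

## 3 The Laplace integral

*Proof of Theorem 1.* Let $c=\min_{[-R,R]}g>0$, and let $L$ be a Lipschitz constant of $\sqrt g=e^{(\log g)/2}$ on $[-R-1,R+1]$. For $|x|\le R$ and all real $t$,

$$
\Bigg(\sqrt{\frac{g(x+t)}{g(x)}}-1\Bigg)^2\le\Big(1+\frac{L^2}c\Big)t^2+\frac{|t|^3g(x+t)}c . \tag{5}
$$

Indeed, the left side is at most $L^2t^2/c$ when $|t|\le1$, and at most $1+g(x+t)/c$ when $|t|>1$.

For every $r>0$,

$$
\int t^2k_r(t)\,dt=\frac2{r^2},\qquad |t|^3k_r(t)\le\frac3{r^2}, \tag{6}
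$$

where the inequality follows from $e^u\ge u^3/6$. Since $\int g=1$, the integral of (5) against $k_r$ is at most $C/r^2$, with

$$
C=2+\frac{2L^2+3}{c}.
$$

Taking $x=a_j^0$ and $r=r_j$ in Lemma 2 proves (3). Jensen's inequality gives (4). With equal bins, each of the $K$ terms of $S_n$ equals $K^2/n^2$. $\square$

## 4 Hölder priors and a matching lower bound

The proof of Theorem 1 is complete. We add that the same calculation identifies the threshold for each Hölder exponent. The lower bound uses affinities, as in [1, Theorem 5]. A prior with a cusp $|x|^\beta$ already appears in the discussion of rates in [2].

**Proposition 3.** *Let $0<\beta\le1$ and $S_{n,\beta}=\sum_jr_j^{-2\beta}$.*

*(i) If $g$ is an everywhere positive, locally $\beta$-Hölder probability density, then (3) holds with $S_{n,\beta}$ in place of $S_n$ and with $C=C(g,R,\beta)$.*

*(ii) If $g(x)\propto e^{-|x|^\beta}$, $a^0=0$ and every $r_j\ge1$, then*

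$$
\mathbb E_0\,d_{\rm TV}(\Pi_m,Q_m)\ge1-e^{-\kappa S_{n,\beta}},
$$

*where $\kappa>0$ depends only on $\beta$.*

*Proof.* (i) On $[-R-1,R+1]$ the density is bounded away from zero, so $\sqrt g$ has a finite $\beta$-Hölder constant $L$ there. Then (5) holds with $|t|^{2\beta}$ and $|t|^{2\beta+1}$ in place of $t^2$ and $|t|^3$. Instead of (6), use

$$
\int|t|^{2\beta}k_r(t)\,dt\le2r^{-2\beta},\qquad |t|^{2\beta+1}k_r(t)\le3r^{-2\beta}.
$$

The first bound follows from (6) and Jensen's inequality. The second follows from $u^{2\beta+1}\le\max(1,u^3)\le6e^u$ for $u\ge0$. Apply Lemma 2 as before.

(ii) Use the notation from the proof of Lemma 2. For a given $j$, write $m_j=X/r_j$ and $a_j=(X-Y)/r_j$, with $X,Y$ independent and $\operatorname{Exp}(1)$. Then $W_j=U^s$, where

$$
U=e^{-|X-Y|^\beta/2}\in(0,1],\qquad s=r_j^{-\beta}\le1 .
$$

The map $u\mapsto u^s$ has derivative at least $s$ on $(0,1]$, and a variance is half the mean squared difference of two independent copies. Together with $\sigma_j\le1$, this gives

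$$
1-\rho_j^2=\frac{\operatorname{Var}(U^s\mid X)}{\sigma_j^2}\ge s^2\operatorname{Var}(U\mid X).
$$

Put $\kappa=\frac12\mathbb E\operatorname{Var}(U\mid X)>0$. Then $\mathbb E_0\rho_j^2\le1-2\kappa r_j^{-2\beta}$. The $\rho_j$ are independent, since $\rho_j$ depends on the data only through $m_j$. Finally,

$$
1-d_{\rm TV}(\Pi_m,Q_m)=\mathbb E_m\min(1,V^2)\le\mathbb E_mV=\prod_j\rho_j ,
$$

and the right side has expectation at most $\prod_j(\mathbb E_0\rho_j^2)^{1/2}\le e^{-\kappa S_{n,\beta}}$. $\square$

The prior in (ii) satisfies the hypotheses of (i). Among partitions with $\min_jr_j\ge1$, the condition $S_{n,\beta}\to0$ is therefore necessary and sufficient for the approximation to hold for every prior in that class. For equal bins with $K\le n$, it reads $K=o(n^{2\beta/(2\beta+1)})$. The case $\beta=1$ recovers the sharpness of the exponent $2/3$ found in [1].

Necessity here concerns the class of priors, and is not claimed for each of its members. We do not rederive the exact limiting distance at the critical scale in [1, Theorem 5]. All our statements assume known bins, independent prior heights and a true boundary that is constant on each bin.

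## References

[1] A. Ferudun, *A Sharp Prior-Sensitivity Threshold for Fixed-Partition Support Boundaries*, unrefereed note, 14 October 2026.

[2] M. Reiß and J. Schmidt-Hieber, Nonparametric Bayesian analysis of the compound Poisson prior for support boundary recovery, *Annals of Statistics* **48** (2020), 1432–1451, with supplement. Preprint arXiv:1809.04140.

[3] S. Kakutani, On equivalence of infinite product measures, *Annals of Mathematics* **49** (1948), 214–224.

[4] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[5] B. Sprungk, On the local Lipschitz stability of Bayesian inverse problems, *Inverse Problems* **36** (2020), 055015. arXiv:1906.07120.

[6] T. Cui and S. Dolgov, Deep composition of tensor-trains using squared inverse Rosenblatt transports, *Foundations of Computational Mathematics* **22** (2022), 1863–1922. arXiv:2007.06968.
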